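# Identification of the Optimal Active Set of a P-Matrix LCP in Expected Time $(4/3)^{n+o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for identifying the optimal active set of a linear complementarity problem by continuation depend on condition numbers, which can be arbitrarily bad. We give a randomized algorithm that, for every $n\times n$ P-matrix and every right-hand side, finds the solution and its active set with an expected $(4/3)^n e^{O(\sqrt n\log n)}$ arithmetic operations. No condition number enters, and strict complementarity is not required. The best earlier bound in terms of $n$ alone that we know of is $2^{n/2}$, up to polynomial factors, which is the birthday bound of local search. Our algorithm also finds the sink of an arbitrary unique sink orientation of the $n$-cube within the new bound, improving the $O(1.438^n)$ bound of 2001. It extends to sufficient matrices and to matrices that are both $P_0$ and $R_0$. The running time remains exponential.

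**AMS subject classifications:** 90C33; 68W20

**Key words:** Linear complementarity, P-matrix, Optimal active set, Unique sink orientation, Randomized algorithm

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $w=(x,y)\in R^{2n}$ with

$$y=Mx+q,\qquad x\ge 0,\quad y\ge 0,\quad x^Ty=0. \tag{1.1}$$

If $M$ is a P-matrix, meaning that all its principal minors are positive, then (1.1) has exactly one solution $w^*=(x^*,y^*)$ [3]. Knowing the *optimal active set* $\{i\mid x_i^*=0\}$ reduces the problem to one linear system.

Xiu and Zhang [17] bounded the work that a noninterior continuation method needs to identify this set. For a P-matrix and a strictly complementary solution, their bound is

$$O\big(\beta_0(1+1/\mathcal L)^2\log(\beta_0\mu_0/\tau)\big)$$

Newton iterations. Here $\beta_0$ and $\mu_0$ describe the starting point, and $\tau$ is proportional to $\min_i|x_i^*-y_i^*|$. The constant $\mathcal L$, due to Burke and Xu [2], is the smallest value of the Mathias–Pang constant [12] over the principal pivotal transforms of $M$. Xiu and Zhang ended by asking whether $\mathcal L$ can be bounded cheaply and whether strict complementarity can be dropped. Both questions concern the same difficulty: the guarantee cannot be evaluated in advance, and it deteriorates without limit on bad instances.

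Interior point methods share this difficulty. Their bounds involve the handicap $\kappa$ of $M$ [9]. Ma, Végh and Vladu [11] recently reduced the dependence to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [4] replaced $\kappa$ by its best value under diagonal scaling. That value is unbounded even for $n=3$ [4, Proposition 1.6].

We therefore ask how fast the optimal active set can be identified when nothing is assumed beyond the P-property. Enumeration takes $2^n$ linear systems. Stickney and Watson [14] observed that the trial active sets form an oriented cube in which every face has a unique sink. For such orientations, Szabó and Welzl [15] gave a deterministic $O(1.61^n)$ algorithm and, using a computation of Rote, a randomized $O(1.438^n)$ algorithm. Subexponential bounds hold for acyclic orientations [8], but those arising from P-matrices can have cycles [14].

The best bound for (1.1) known to us is the randomized $O(1.4143^n)$ bound of Fearnley, Gordon, Mehta and Savani [7]. It applies the sampling method of Aldous [1] to Lemke's path. Aldous also proved that $2^{n/2}$ is essentially optimal for local search on the cube, so a further improvement must use more than a potential function.

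We show that an expected $(4/3)^ne^{O(\sqrt n\log n)}$ operations suffice, for every P-matrix and every $q$. More generally, for any chosen set of $h$ indices, the problem reduces to an expected $(4/3)^{h+o(h)}$ subproblems on the other indices. These subproblems can be passed to a continuation method. The result makes both an estimate of $\mathcal L$ and strict complementarity unnecessary. It does not settle polynomial solvability, and on well-conditioned instances the bounds of [11, 17] are much smaller.

Our algorithm keeps a set of candidate active sets. It draws one at random, imposes a small random part of it, solves the resulting relaxation, and discards the candidates that the answer refutes. Several ingredients are known:

- The refutation rule and the recursion on faces come from [15].
- Drawing from the surviving candidates is the idea of randomized halving in learning theory; see [10].
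- The bound on the mean distance between two candidates is Plotkin's [13].

The new ingredient is an exchange argument between two candidates, Lemma 3.1. It shows that each imposed index costs only a factor $3/4$ in the fraction refuted, whatever the set of survivors may be.

Section 2 states the algorithm, Section 3 estimates the progress of one round, and Section 4 derives the complexity. Section 5 treats other problem classes.

We write $I=\{1,\dots,n\}$, $E$ for the identity matrix and $M_{JN}$ for a submatrix. A *pattern* on $G\subseteq I$ is a vector $a\in\{0,1\}^G$. Its restriction to $F\subseteq G$ is $a_F$, and $(a,c)$ joins patterns on disjoint sets.

## 2. An elimination algorithm

Through Section 4 we make one assumption.

ASSUMPTION (A). $M$ is a P-matrix.

Fix a set $H\subseteq I$; the main case is $H=I$. Call $w=(x,y)$ a *trial point* if

$$y=Mx+q,\qquad x_iy_i=0\ \ (i\in I),\qquad x_i,y_i\ge0\ \ (i\notin H).$$

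Its *violated set* is

$$V(w)=\{i\in H\mid \min(x_i,y_i)<0\}.$$

A trial point *fits* the value $0$ at $i$ if $x_i=0$, and it fits the value $1$ at $i$ if $y_i=0$. It fits a pattern if it fits every entry of that pattern.

For $G\subseteq H$ and a pattern $a$ on $G$, define the relaxation

$$\mathcal R(G,a):\quad\text{find a trial point } w \text{ that fits } a \text{ and has } V(w)\subseteq G.$$

For $G=\emptyset$ this is (1.1). For $G=H$ we call it a *base problem*.

LEMMA 2.1. *Under Assumption (A):*

(i) *every trial point fits at least one of the values $0,1$ at each $i\in H$;*

(ii) *every relaxation $\mathcal R(G,a)$ has exactly one solution, denoted by $w(G,a)$.*

*Proof.* Part (i) restates $x_iy_i=0$. For (ii), let $J=\{i\in G\mid a_i=1\}$ and $N=I\setminus G$. Fitting $a$ means $x_{G\setminus J}=0$ and $y_J=0$. The latter condition is equivalent to

$$x_J=-M_{JJ}^{-1}(q_J+M_{JN}x_N).$$

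The remaining conditions say that $(x_N,y_N)$ solves the LCP with data

$$M^a=M_{NN}-M_{NJ}M_{JJ}^{-1}M_{JN},\qquad q^a=q_N-M_{NJ}M_{JJ}^{-1}q_J. \tag{2.1}$$

Each principal minor of $M^a$ is a quotient of two principal minors of $M$. Thus $M^a$ is a P-matrix, and this LCP has exactly one solution. □

When $H=I$, a base problem is the linear system

$$M_{JJ}x_J=-q_J,\qquad x_{I\setminus J}=0,\qquad y=Mx+q. \tag{2.2}$$

This is the system used in [17] to recover the solution from an identified active set.

The following recursive procedure computes $w(G,a)$. To solve (1.1), call it with $G=\emptyset$.

**Algorithm** SOLVE$(G,a)$.

**Step 0.** (Preliminary) Let $h=|H\setminus G|$. If $h<48$, solve the base problems for all $2^h$ extensions of $a$ to $H$, and return a resulting point $w$ with $V(w)\subseteq G$. Otherwise set

$$m=\lfloor h/3\rfloor,\qquad f=\lfloor\sqrt m\rfloor,$$

choose any $K\subseteq H\setminus G$ with $|K|=m$, and let $S=\{0,1\}^K$.

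**Step 1.** (Sampling) Draw $c$ uniformly from $S$. Independently, draw $F$ uniformly from the $f$-element subsets of $K$.

**Step 2.** (The relaxation) Compute $w=\text{SOLVE}(G\cup F,(a,c_F))$, and let $V=V(w)\cap F$.

**Step 3.** (Termination) If $V=\emptyset$, return $w$.

**Step 4.** (Elimination) Delete from $S$ every $b$ with $b_V=c_V$, and go to Step 1.

REMARKS

(1) One pass through Steps 1–4 is called a *round*. The set $K$ stays fixed during a call, whereas $F$ is drawn afresh in every round.

(2) The set $S$ is stored as the list of pairs $(V,c_V)$ used in Step 4.

(3) The algorithm inspects only the signs of the computed points. It needs no perturbation or tie-breaking rule. At a degenerate index, a point simply fits both values.

THEOREM 2.1. *Under Assumption (A), and for all outcomes of the random draws,* SOLVE$(G,a)$ *returns $w(G,a)$. If $h\ge48$, it performs at most $(2m+1)^f$ rounds.*

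*Proof.* We use induction on $h$. Put $\bar w=w(G,a)$.

Suppose $h<48$. By Lemma 2.1(i), $\bar w$ fits some extension of $a$ to $H$, so it is among the computed points. Any computed point with $V(w)\subseteq G$ solves $\mathcal R(G,a)$ and hence equals $\bar w$.

Suppose $h\ge48$, and choose a pattern $u$ on $K$ that $\bar w$ fits. By induction, Step 2 produces $w=w(G\cup F,(a,c_F))$. Since $V(w)\subseteq G\cup V$, this point also solves

$$\mathcal R(G\cup V,(a,c_V)). \tag{2.3}$$

If $V=\emptyset$, then $w=\bar w$.

If $V\ne\emptyset$, we claim that $u_V\ne c_V$. Otherwise $\bar w$ would solve (2.3) too, and uniqueness would give $w=\bar w$. This contradicts $V(\bar w)\subseteq G$. Hence $u$ is never deleted, and Step 1 is always possible.

Once a pair $(V,c_V)$ has been used, no pattern left in $S$ agrees with it, so it cannot occur again. There are at most $(2m+1)^f$ pairs with $|V|\le f$, including the empty pair. □

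## 3. Identification of the optimal active set

We now bound the fraction of $S$ removed in one round. Fix a call with $h\ge48$, so that $m\ge16$ and $f\le m/4$. For $F\subseteq K$ and $c\in\{0,1\}^K$, abbreviate

$$w[F,c]=w(G\cup F,(a,c_F)),\qquad V[F,c]=V(w[F,c])\cap F.$$

These objects do not depend on the random choices made inside the recursive call.

We say that $(F,c)$ *removes* $b\in\{0,1\}^K$ if $b$ and $c$ agree on $V[F,c]$. If $V[F,c]$ is empty, then every pattern is removed. This corresponds to termination in Step 3.

Let $N(c,b)$ be the number of $f$-element sets $F\subseteq K$ such that $(F,c)$ removes $b$. The sets on which $b$ and $c$ agree are always counted. The next lemma shows that, when both directions are counted together, half of the disagreements can be ignored.

LEMMA 3.1. *Under Assumption (A), if $b,c\in\{0,1\}^K$ differ in exactly $d$ positions, then*

$$N(c,b)+N(b,c)\ \ge\ \binom{m-\lfloor d/2\rfloor}{f}. \tag{3.1}$$

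*Proof.* Let $D=\{i\in K\mid b_i\ne c_i\}$. Fix $F_0\subseteq K\setminus D$ with $|F_0|\le f$. The two patterns agree on $F_0$, so they give the same point

$$w^0:=w[F_0,c]=w[F_0,b].$$

At each $i\in D$, the values $b_i$ and $c_i$ are $0$ and $1$ in some order. By Lemma 2.1(i), $w^0$ fits at least one of them. Consequently there is a set $D_0\subseteq D$ with $|D_0|=\lceil d/2\rceil$ such that $w^0$ fits $c_{D_0}$ or $w^0$ fits $b_{D_0}$.

Suppose that $w^0$ fits $c_{D_0}$. Take any $F_1\subseteq D_0$ with $|F_1|=f-|F_0|$, and put $F=F_0\cup F_1$. Then $w^0$ fits $(a,c_F)$, and

$$V(w^0)\subseteq G\cup F_0\subseteq G\cup F.$$

By uniqueness, $w[F,c]=w^0$. Hence $V[F,c]\subseteq F_0$. Since $b$ and $c$ agree on $F_0$, the pair $(F,c)$ removes $b$.

If instead $w^0$ fits $b_{D_0}$, the same argument shows that $(F,b)$ removes $c$ for every such $F$.

Thus each $F_0$ contributes at least $\binom{\lceil d/2\rceil}{f-|F_0|}$ sets to one of the two counts. Different choices of $F_0$ contribute different sets, because $F_0=F\setminus D$. Vandermonde's identity now gives

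$$N(c,b)+N(b,c)\ge\sum_{j=0}^f\binom{m-d}{j}\binom{\lceil d/2\rceil}{f-j}
=\binom{m-\lfloor d/2\rfloor}{f}.\qquad\square$$

The lemma does not say which of the two patterns removes the other. Drawing $c$ from the surviving patterns makes this irrelevant.

THEOREM 3.1. (Progress of Identification). *Suppose that Assumption (A) holds and $h\ge48$. For every nonempty $S\subseteq\{0,1\}^K$, the pair $(F,c)$ drawn in Step 1 removes, in expectation, at least the fraction*

$$p:=\frac1{15}\Big(\frac34\Big)^f \tag{3.2}$$

*of the patterns in $S$.*

*Proof.* Let $b$ and $c$ be independent and uniform on $S$, and let $d$ be the number of positions in which they differ. Denote the expected fraction removed by $\pi$. Since $(b,c)$ and $(c,b)$ have the same distribution,

$$\pi=\frac{\mathbf E\,N(c,b)}{\binom mf}=\frac{\mathbf E\,[N(c,b)+N(b,c)]}{2\binom mf}.$$

We also have

$$\frac{\binom{m-\lfloor d/2\rfloor}{f}}{\binom mf}
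=\prod_{j=0}^{f-1}\frac{m-\lfloor d/2\rfloor-j}{m-j}
\ge\Big(1-\frac fm-\frac d{2m}\Big)^f. \tag{3.3}$$

Because $f\le m/4$, the last expression is a convex and decreasing function of $d\in[0,m]$.

Let $\theta_i$ be the fraction of patterns in $S$ whose $i$th entry is $1$. Then

$$\mathbf E\,d=\sum_{i\in K}2\theta_i(1-\theta_i)\le m/2.$$

Lemma 3.1, (3.3) and Jensen's inequality yield

$$\pi\ge\frac12\Big(\frac34-\frac fm\Big)^f=\frac12\Big(\frac34\Big)^f\Big(1-\frac{4f}{3m}\Big)^f.$$

Now $4f/(3m)\le1/3$, and $\ln(1-t)\ge-3t/2$ for $0\le t\le1/3$. The last factor is therefore at least $e^{-2f^2/m}\ge e^{-2}$. Since $2e^2<15$, the result follows. □

The constant $3/4$ in Theorem 3.1 is sharp. Take $M=E$, $q=(1,\dots,1)^T$ and $S=\{0,1\}^K$. Then $V[F,c]=\{i\in F\mid c_i=1\}$, and the expected fraction removed is

$$\mathbf E\,2^{-|V[F,c]|}=(3/4)^f.$$

## 4. Complexity of finding the optimal active set

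We first count the rounds in one call.

LEMMA 4.1. *Under Assumption (A), a call with $h\ge48$ performs at most $5h(4/3)^f$ rounds in expectation.*

*Proof.* Let $S_t$ be the candidate set after $t$ rounds, with $S_t=\emptyset$ if the call has already returned. Theorem 3.1 applies to every nonempty candidate set. Hence

$$\mathbf E|S_t|\le2^m(1-p)^t.$$

The call performs more than $t$ rounds exactly when $S_t\ne\emptyset$. This event has probability at most $\min\{1,2^m(1-p)^t\}$.

Put $t_0=\lceil(m\ln2)/p\rceil$, so that $2^m(1-p)^{t_0}\le1$. The expected number of rounds is at most

$$t_0+\sum_{j\ge0}(1-p)^j\le\frac{m\ln2+2}{p}\le\frac mp\le5h\Big(\frac43\Big)^f,$$

where we used $16\le m\le h/3$. □

THEOREM 4.1. (Complexity of Finding the Optimal Active Set). *Let $M$ be a P-matrix, $q\in R^n$ and $H\subseteq I$, with $h=|H|\ge1$. The algorithm always returns the solution of (1.1), and hence its optimal active set. The expected number of base problems solved is at most*

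$$C\,(5h)^{5\sqrt h}\,(4/3)^h, \tag{4.1}$$

*where $C$ is an absolute constant. The expected amount of other work is $O(n)$ times (4.1). Apart from solving the base problems, the algorithm uses $n\,e^{O(\sqrt h\log(h+1))}$ storage.*

*Proof.* Correctness is Theorem 2.1.

Let $T(h)$ be the supremum of the expected number of base problems over all calls with $|H\setminus G|=h$. For $h<48$ we have $T(h)\le2^h$.

Let $h\ge48$. Whether a round takes place is determined by the earlier rounds. Conditional on those rounds and on $(F,c)$, its recursive call solves at most $T(h-f)$ base problems in expectation. Summing over rounds and using Lemma 4.1 gives

$$T(h)\le5h\,(4/3)^f\,T(h-f). \tag{4.2}$$

Since $\sqrt{h/3}\ge4$, we have $f=\lfloor\sqrt{h/3}\rfloor\ge\frac34\sqrt{h/3}$. Therefore

$$\sqrt h-\sqrt{h-f}\ge\frac f{2\sqrt h}\ge\frac{\sqrt3}8>\frac15.$$

After at most $5\sqrt h$ applications of (4.2), the argument of $T$ reaches some $h'<48$. The values of $f$ used along the way sum to $h-h'$. Thus

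$$T(h)\le(5h)^{5\sqrt h}(4/3)^{h-h'}2^{h'},$$

which proves (4.1) with $C=(3/2)^{47}$.

It remains to account for the other work. To draw $c$, scan the $2^m$ patterns twice, testing each against the stored list. The first scan counts the survivors, and the second selects one of uniformly random rank. By Theorem 2.1, this takes $2^m(2m+1)^f h^{O(1)}$ operations.

We have $2^m\le2^{h/3}$, $2^{1/3}<4/3$ and $f\le\sqrt h$. Hence one round, excluding its recursive call, costs at most $C_1n(4/3)^{h-f}$ for an absolute constant $C_1$.

Let $W(h)$ be the supremum of the expected work outside the base problems. As for (4.2),

$$W(h)\le5h(4/3)^f\big[W(h-f)+C_1n(4/3)^{h-f}\big].$$

The quantity $U(h)=(3/4)^hW(h)+2C_1n$ therefore satisfies $U(h)\le5h\,U(h-f)$. For $h<48$ it is $O(n)$. The same bound on the recursion depth gives the stated bound on $W(h)$.

Finally, at most $5\sqrt h+1$ calls are active at any time. Each stores $O(n)$ numbers and a list of at most $(2m+1)^f$ pairs. □

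COROLLARY 4.1. *For every P-matrix $M\in R^{n\times n}$ and every $q\in R^n$, the solution of (1.1) and its optimal active set can be found with an expected*

$$(4/3)^n\,e^{O(\sqrt n\log n)}$$

*arithmetic operations and comparisons. For rational data, the expected bit complexity exceeds this by a factor polynomial in the input length.*

*Proof.* Take $H=I$. Each base problem is the system (2.2), formed from the original data, and can be solved by exact Gaussian elimination. □

For smaller $H$, the base problems are LCPs of order $n-h$ with data (2.1). The method of [17] applies to those with strictly complementary solutions.

Their Burke–Xu constants are at least $\mathcal L$. Indeed, the principal pivotal transforms of $M^a$ are principal submatrices of principal pivotal transforms of $M$. The Mathias–Pang constant

$$\alpha(B)=\min_{\|x\|_\infty=1}\max_i x_i(Bx)_i$$

of a P-matrix $B$ cannot decrease on passing to a principal submatrix. Theorem 4.1 thus allows continuation to handle the well-conditioned indices, while the remaining indices cost a factor $4/3+o(1)$ each.

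Polynomial storage is also possible. For $H=I$ and large $n$, use $m=\lfloor\log_2n\rfloor$ and $f=\lfloor\sqrt m\rfloor$ in every call. Store $S$ explicitly, and enumerate all extensions once $h<m$. The proofs above give at most $15m(4/3)^f$ expected rounds per call and recursion depth at most $n/f$. The expected time is again $(4/3)^{n+o(n)}$.

## 5. Other problem classes

The analysis used the problem only through the two statements of Lemma 2.1. It therefore applies to any collection of trial points, with notions of fitting and of violated set, for which those statements hold.

A *unique sink orientation* is an orientation of the edges of the cube $\{0,1\}^n$ in which every nonempty face has exactly one sink. A *vertex evaluation* reveals the outgoing edges at a vertex.

A map $\Phi:R^n\to R^n$ is a *uniform P-function* if, for some $\alpha>0$ and all $x,x'$,

$$\max_i(x_i-x_i')(\Phi_i(x)-\Phi_i(x'))\ge\alpha\|x-x'\|^2.$$

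THEOREM 5.1.

(a) *The sink of any unique sink orientation of the $n$-cube can be found with an expected $(4/3)^ne^{O(\sqrt n\log n)}$ vertex evaluations and other operations.*

(b) *Let $\Phi$ be a continuous uniform P-function. Suppose that an oracle solves systems of the form $\Phi_J(x)=0$, $x_{I\setminus J}=0$ exactly and returns $(x,\Phi(x))$. Then the problem $x\ge0$, $\Phi(x)\ge0$, $x^T\Phi(x)=0$ can be solved with the same expected number of oracle calls and other operations.*

*Proof.* Take $H=I$ in both parts.

For (a), the trial points are the vertices. A vertex $v$ fits the value $v_i$ at $i$, and $V(v)$ is its set of outgoing directions. Solving $\mathcal R(G,a)$ means finding the sink of the face $\{v\mid v_G=a\}$. Both statements of Lemma 2.1 hold by definition, and a base problem is one vertex evaluation.

For (b), replace $Mx+q$ by $\Phi(x)$ in Section 2. The relaxation $\mathcal R(G,a)$ is the variational inequality for $\Phi$ on a product of intervals. Its $i$th interval is $\{0\}$ if $a_i=0$, $R$ if $a_i=1$, and $[0,\infty)$ if $i\notin G$. For a continuous uniform P-function, such a variational inequality has exactly one solution [6, Section 3.5]. Each base problem is one oracle call. □

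We finish with two matrix classes that are standard for continuation methods. A $P_0$-matrix has nonnegative principal minors. An $R_0$-matrix is one for which LCP$(M,0)$ has only the zero solution. By [16], a matrix is sufficient exactly when, for some $\kappa\ge0$,

$$u^TMu+4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\ge0\qquad\text{for all }u\in R^n. \tag{5.1}$$

Sufficient matrices are $P_0$-matrices [9]. We use the usual regularization by $\varepsilon E$; see, for example, [5].

THEOREM 5.2. *Suppose that $M$ is sufficient, or that $M$ is both a $P_0$-matrix and an $R_0$-matrix. With an expected $(4/3)^ne^{O(\sqrt n\log n)}$ arithmetic operations and comparisons, one can find a solution of (1.1) or correctly report that none exists.*

*Proof.* For every $\varepsilon>0$, the matrix $M+\varepsilon E$ is a P-matrix. The entries of the solution of (2.2) for this matrix are rational functions of $\varepsilon$, with numerators and denominators of degree $O(n)$. Cramer's rule and interpolation compute them with polynomially many operations. Their lowest-order coefficients determine their signs for small $\varepsilon>0$.

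There are only finitely many such functions, so all these signs are valid on a common interval $(0,\varepsilon_0)$. Run the algorithm with $H=I$, using these signs. Corollary 4.1 bounds its cost. It returns rational functions $(x(\varepsilon),y(\varepsilon))$ that solve LCP$(M+\varepsilon E,q)$ throughout that interval.

If $x(\varepsilon)$ is bounded as $\varepsilon\downarrow0$, it has a limit. The limit can be read from the coefficients and gives a solution of (1.1).

Suppose that $M$ is an $R_0$-matrix. If $x(\varepsilon)$ were unbounded, a limit point of $x(\varepsilon)/\|x(\varepsilon)\|$ would give a nonzero solution of LCP$(M,0)$. Hence $x(\varepsilon)$ is bounded.

Suppose that $M$ is sufficient and that (1.1) has a solution $w^*$. Write $x=x(\varepsilon)$, $y=y(\varepsilon)$ and $u=x-x^*$. Then $Mu=y-y^*-\varepsilon x$, and complementarity gives $u_i(y_i-y_i^*)\le0$. Thus

$$u_i(Mu)_i\le-\varepsilon x_i(x_i-x_i^*)\le\varepsilon(x_i^*)^2/4.$$

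Use the first inequality to bound $u^TMu$ in (5.1), and the second to bound the sum. This gives

$$\|x\|^2-x^Tx^*\le\kappa\|x^*\|^2,$$

so $x(\varepsilon)$ is again bounded. An unbounded $x(\varepsilon)$ therefore shows that (1.1) has no solution. □

Two questions remain. The first is whether a deterministic algorithm can attain the base $4/3$. The second is whether the base can be brought down to $1$. The example after Theorem 3.1 shows that a better estimate for a single round will not achieve this. Our algorithm, however, discards the points computed inside a recursive call, although they may also refute candidates of other calls. Sharing this information is a natural next step.

## References

1. Aldous, D. (1983), Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* 11, 403–413.
2. Burke, J. and Xu, S. (2002), Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.* 112, 53–76.
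3. Cottle, R.W., Pang, J.S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press.
4. E.-Nagy, M. and Végh, L.A. (2026), Handicap reduction for linear complementarity problems, arXiv:2605.10701.
5. Facchinei, F. and Kanzow, C. (1999), Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.* 37, 1150–1161.
6. Facchinei, F. and Pang, J.S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I, Springer.
7. Fearnley, J., Gordon, S., Mehta, R. and Savani, R. (2020), Unique end of potential line, *J. Comput. System Sci.* 114, 1–35.
8. Gärtner, B. (2002), The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures Algorithms* 20, 353–381.
9. Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer.
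10. Littlestone, N. and Warmuth, M.K. (1994), The weighted majority algorithm, *Inform. and Comput.* 108, 212–261.
11. Ma, H., Végh, L.A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
12. Mathias, R. and Pang, J.S. (1990), Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra Appl.* 132, 123–136.
13. Plotkin, M. (1960), Binary codes with specified minimum distance, *IRE Trans. Inform. Theory* 6, 445–450.
14. Stickney, A. and Watson, L. (1978), Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3, 322–333.
15. Szabó, T. and Welzl, E. (2001), Unique sink orientations of cubes, *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 547–555.
16. Väliaho, H. (1996), $P_*$-matrices are just sufficient, *Linear Algebra Appl.* 239, 103–108.
17. Xiu, N. and Zhang, J. (2003), Identification of the optimal active set in a noninterior continuation method for LCP, *J. Global Optim.* 26, 183–198.
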